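# Classifying, Learning, and Degrees of Unsolvability

Claude

*Autonomous unpublished manuscript*

Keywords: classification, multi–classification, inductive inference, oracles

**Abstract.** The present paper compares classification and learning in the limit by asking which oracles solve a given problem. Every problem of learning recursive functions is solved by exactly the same oracles as some problem of classifying two disjoint sets of recursive predicates. When partial functions and positive data are admitted, the correspondence becomes exact: learning problems have the same degrees of unsolvability as the multi–classification problems solvable with the halting problem as oracle. As an application, we determine for arbitrary oracles $A$ and $B$ when $B$ learns every class of recursive functions that $A$ learns. Finally, classification into overlapping sets turns out to be strictly more general. We characterize the patterns of overlap for which it reduces to multi–classification, and show that the number of classes needed to express a pattern is its Helly number.

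## 1. Introduction

A learner is shown more and more values of a function and has to settle on a program for it (cf. Gold (1967)). A classifier is shown the same data and has to settle on one of finitely many sets containing the function. The two tasks were compared by Wiehagen and Smith (1995) and by Smith, Wiehagen and Zeugmann (1997). The latter paper also introduces *multi–classification*, where all sets containing the function must be named. It closes by asking for characterizations that would explain how classification and learning are related.

The tasks look very different. A classifier may have to deliver just one bit, whereas a learner has to account for all the data. Easily classifiable sets may be unlearnable, and easily learnable sets may be unclassifiable. This leaves open whether each task can be *translated* into the other.

Theorem 12 of Smith et al. (1997) suggests how to make the question precise. It determines the *degree of unsolvability* of one multi–classification problem and contrasts it with that of learning all recursive functions. Accordingly, we call two problems *equivalent* if exactly the same oracles solve them. Our results fall into three groups.

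Firstly, learning and multi–classification can be translated into each other. Every class of recursive functions is equivalent, as a learning problem, to a pair of disjoint sets of predicates (Theorem 4). For partial functions in the sense of Blum and Blum (1975), and classification from positive data, the translation works in both directions. Its only restriction is the unavoidable one that the halting problem learns everything (Theorem 7, our main result). For total functions we prove the reverse translation under either of two additional hypotheses (Theorem 8). We do not know whether these can be dropped.

Secondly, we apply the translation to the degrees of inferability of recursive functions (cf. Cholak et al. (1992), Fortnow et al. (1994)). Adleman and Blum (1991) determined the oracles that learn everything, and Slaman and Solovay (1991) those that do not help. Kummer and Stephan (1996) settled the comparison of recursively enumerable oracles. Theorem 9 treats all pairs of oracles. Apart from the oracles that learn everything, one oracle learns at least as much as another iff it classifies at least as much, and we say exactly when this happens.

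Thirdly, we study overlapping sets. Smith et al. (1997) trace the difficulty of multi–classification to an exponential increase in the number of classes. Measured by oracles, the picture is reversed. Two classes always suffice for multi–classification, while ordinary classification yields an infinite hierarchy, governed by the Helly number of the pattern of overlaps (Theorems 11 and 12).

Classification with oracles has been studied by Gasarch et al. (1998), Stephan (2001), and Case et al. (2004). The last paper is closest to ours. It relates classifiers of recursive languages to learners and examines the Turing degrees they require. To our knowledge, translations of arbitrary problems that preserve the solving oracles have not been given before. Similar in spirit are the equivalence of PAC learning and refutation (cf. Vadhan (2017)) and that of learning reals and learning measures (cf. Barmpalias, Fang and Stephan (2018)).

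## 2. Technical Preliminaries

Unexplained recursion theory is from Soare (1987). We fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$ with halting set $K$. By $\mathcal P$, $\mathcal R$ and $\mathcal R_{0,1}$ we denote the partial recursive functions, the recursive functions and the recursive predicates. $NUM$ is the collection of uniformly recursive subclasses of $\mathcal R$. For $\theta\in\mathcal P$, let $\mu(\theta)$ be the least $e$ such that $\varphi_e$ extends $\theta$. We write $f[n]$ for $(f(0),\ldots,f(n-1))$. Functions of the form $\sigma0^\infty$ have *finite support*.

By $[f,g]$ and $[e,f,g]$ we denote the functions $x\mapsto\langle f(x),g(x)\rangle$ and $x\mapsto\langle e,f(x),g(x)\rangle$. If $g$ is replaced by a finite sequence, the result is a finite sequence of the same length.

A *text* for $L\subseteq\mathbb N$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. Texts need not be recursive. Partial functions are identified with their graphs.

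A *$B$–machine* is a total $B$–recursive map from finite sequences to $\mathbb N$. It *converges to $j$* on an infinite sequence if it outputs $j$ on almost all initial segments. Totality is no restriction, since a slow machine may repeat its latest output.

**Definition 1.** *A class $U\subseteq\mathcal R$ is in $EX[B]$ iff some $B$–machine converges on every $f\in U$ to a program for $f$. A class $U\subseteq\mathcal P$ is in $EXT[B]$ iff some $B$–machine converges on every text for every $\theta\in U$ to a program for an extension of $\theta$.*

The second notion is that of Blum and Blum (1975). The next definition relativizes those of Smith et al. (1997).

**Definition 2.** *Let $S_0,\ldots,S_{k-1}\subseteq\mathcal R$, and let $T(f)=\{i\mid f\in S_i\}$. The tuple $(S_0,\ldots,S_{k-1})$ is in $CL[B]$ iff some $B$–machine converges on every $f\in\bigcup_iS_i$ to an element of $T(f)$. It is in Multi-$CL[B]$ iff some $B$–machine converges on every such $f$ to a code of $T(f)$. For classes of r.e. languages, $TxtCL[B]$ and Multi-$TxtCL[B]$ are defined likewise, with success required on all texts.*

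Three equivalences are immediate.

(E1) The values of a total function can be read off any text for its graph, and conversely. Thus $EX$ is a special case of $EXT$, and classification of functions is a special case of classification from texts.

(E2) Replacing $f$ by $0^{f(0)}10^{f(1)}1\cdots$ turns a tuple of function classes into an equivalent tuple of sets of predicates.

(E3) Multi–classifying $(S_0,\ldots,S_{k-1})$ is equivalent to classifying two disjoint sets. Attach a label $i<k$ to $f\in\bigcup_jS_j$ and ask whether $f\in S_i$. The same holds for languages.

An oracle $B$ is *high* iff $K'\le_TB'$. By Martin (1966), this holds iff some $B$–recursive function dominates all recursive functions. By Adleman and Blum (1991), it holds iff $\mathcal R\in EX[B]$.

A sequence $\sigma$ with content in $L$ is *stabilizing* for a machine $N$ on $L$ iff $N(\sigma\rho)=N(\sigma)$ for all $\rho$ with content in $L$. If $N$ converges on all texts for $L$, then such a sequence exists (cf. Blum and Blum (1975)).

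A relation $V(f,j)$ is $\Sigma_2[B]$ iff it has the form $\exists a\forall b\,Q(f[b],j,a)$ with $Q$ recursive in $B$. Convergence of a $B$–machine on $f$ to $j$ is such a relation. We need three standard lemmas. The first is identification by enumeration (for Part (2), cf. Fulk (1990)).

**Lemma 1.**

(1) *If $V$ is $\Sigma_2[B]$, then some $B$–machine converges on $f$ to a $j$ with $V(f,j)$, whenever there is one.*

(2) *Let $N$ be a $B$–machine. From texts for $L_0$ and $L_1$, a $B$–machine can converge to a pair $(i,\sigma)$ such that $\sigma$ is stabilizing for $N$ on $L_i$, whenever there is one.*

*Proof.* In (1), a candidate $(j,a)$ passes at stage $n$ if $Q(f[b],j,a)$ holds for all $b\le n$. In (2), let $D_i$ be the part of $L_i$ seen so far. A candidate $(i,\sigma)$ passes if $\sigma$ has content in $D_i$, and $N(\sigma\rho)=N(\sigma)$ for those of the first $n$ sequences $\rho$ that have content in $D_i$.

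In both cases, correct candidates pass at almost all stages, and every other candidate fails at almost all stages. Output according to the least passing candidate among the first $n$. ☒

The second lemma is the amalgamation argument of Freivalds and Wiehagen (1979).

**Lemma 2.** *If a $B$–machine converges on the data for every $\theta\in U$ to some $b\ge\mu(\theta)$, then $B$ learns $U$.*

*Proof.* For the current $b$, keep those programs $e\le b$ that have not been seen to halt with a value contradicting the data. Output a canonical program that runs them in parallel and returns the first result. The set of programs stabilizes. In the limit it contains $\mu(\theta)$, and none of its members contradicts $\theta$. ☒

**Lemma 3.** *If $B$ is not high and $G$ is $B$–recursive, then there is a recursive sequence $n_0<n_1<\cdots$ with $G(n_i)\le n_{i+1}$ for infinitely many $i$.*

*Proof.* We may assume $G$ to be nondecreasing. Choose an increasing recursive $h$ with $h(n)>n$ for all $n$ and $h(n)\ge G(n)$ for infinitely many $n$. Let $m_0=0$ and $m_{j+1}=h(m_j)$. If $m_j\le n<m_{j+1}$ and $G(n)\le h(n)$, then $G(m_j)\le m_{j+2}$. Hence $(m_{2i})_i$ or $(m_{2i+1})_i$ is as required. ☒

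## 3. Learning versus Classification

We reduce learning to a single question. Along with $f$, the classifier is shown a set that is either infinite or lies below $\mu(f)$, and it has to tell which. A program for $f$ clearly helps. The point is that the question cannot be answered without, in effect, finding one.

**Theorem 4.** *For every $U\subseteq\mathcal R$ there are disjoint $S_0,S_1\subseteq\mathcal R_{0,1}$ such that, for all oracles $B$,*
$$U\in EX[B]\iff(S_0,S_1)\in CL[B].$$

*Proof.* By (E2), subsets of $\mathcal R$ suffice. With $f$ ranging over $U$ and $g$ over $\mathcal R_{0,1}$, let
$$S_0=\{[f,g]\mid g(x)=0\text{ for all }x\ge\mu(f)\},$$
$$S_1=\{[f,g]\mid g(x)=1\text{ for infinitely many }x\}.$$

Suppose $M$ learns $U$. Output 1 iff $g$ has been seen to take the value 1 at an argument at least as large as $M$'s current hypothesis for $f$. The final hypothesis is at least $\mu(f)$, so this classifies $(S_0,S_1)$.

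Conversely, let the $B$–machine $N$ classify $(S_0,S_1)$. If $B$ is high, then it learns $\mathcal R$. So assume it is not. Let $V(f,b)$ say that there is a $\sigma\in\{0,1\}^b$ with $N([f,\sigma10^t])=1$ for all $t$. This relation is $\Sigma_2[B]$. Fix $f\in U$.

*Claim 1.* If $V(f,b)$, then $b\ge\mu(f)$.

Otherwise $[f,\sigma10^\infty]$ belongs to $S_0$, although $N$ converges on it to 1.

*Claim 2.* $V(f,b)$ holds for some $b$.

Suppose not. Let $G(b)$ be least such that every $\sigma\in\{0,1\}^b$ has an extension $\tau=\sigma10^t$ with $|\tau|\le G(b)$ and $N([f,\tau])\ne1$. Since $f$ is recursive, $G$ is $B$–recursive. Choose $(n_i)$ by Lemma 3, and let $g$ be the characteristic function of $\{n_0,n_1,\ldots\}$.

If $G(n_i)\le n_{i+1}$, then the extension $\tau$ of $g[n_i]$ is an initial segment of $g$. Thus $N$ does not converge to 1 on $[f,g]\in S_1$, a contradiction.

By the two claims and Lemmas 1 and 2, $U\in EX[B]$. ☒

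The same question works for partial functions.

**Theorem 5.** *For every $U\subseteq\mathcal P$ there are disjoint classes $\mathcal L_0,\mathcal L_1$ of r.e. languages such that, for all $B$, $U\in EXT[B]$ iff $(\mathcal L_0,\mathcal L_1)\in TxtCL[B]$.*

*Proof.* Let
$$\mathcal L_0=\{\theta\oplus D\mid\theta\in U,\ D\subseteq\{x\mid x<\mu(\theta)\}\},\qquad\mathcal L_1=\{\theta\oplus\mathbb N\mid\theta\in U\}.$$
A learner yields a classifier as before.

Let $N$ be a classifier. From a text for $\theta\in U$ we generate one for $\theta\oplus\mathbb N$. By Lemma 1 we find in the limit a stabilizing sequence $\sigma$ for $N$ on this language. Then $N(\sigma)=1$. The second component of the content of $\sigma$ contains a number $b\ge\mu(\theta)$. Otherwise $\sigma$ would extend to a text for a member of $\mathcal L_0$ on which $N$ converges to 1. Take the largest number in that component and apply Lemma 2. ☒

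## 4. Multi–Classification versus Learning

For the opposite direction we take two learnable classes whose union is hard to learn, as in Blum and Blum (1975). The answer to the classification problem decides which of the two the learner has to face. Similar switches, controlled by an oracle, are familiar from the work on degrees of inferability. Here we must recover the position of the switch from an arbitrary learner.

**Theorem 6.** *For all disjoint classes $\mathcal L_0,\mathcal L_1$ of r.e. languages there is a $U\subseteq\mathcal P$ such that, for all $B$,*
$$U\in EXT[B]\iff K\le_TB\ \text{ or }\ (\mathcal L_0,\mathcal L_1)\in TxtCL[B].$$

*Proof.* For $i\in\{0,1\}$, a language $L$ and a partial function $\delta$, let $\theta(i,L,\delta)$ be the partial function that maps $0$ to $i$, maps $2x+1$ to $0$ for $x\in L$, and maps $2x+2$ to $\delta(x)$. Let $\kappa(x)=\varphi_x(x)$. With $i$ ranging over $\{0,1\}$, put
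$$U=\{\theta(i,L,\kappa)\mid L\in\mathcal L_i\}\cup\{\theta(i,L,\delta)\mid L\in\mathcal L_{1-i},\ \delta\text{ finite}\}.$$

With oracle $K$ one learns all of $\mathcal P$ by conjecturing the least program that extends the data. Given a classifier, wait for $i$ and run the classifier on $L$. While it says $i$, output a fixed program for $\theta(i,\mathbb N,\kappa)$. Otherwise output a canonical program for $\theta(i,\mathbb N,\delta)$, where $\delta$ is the finite function seen so far. This learns $U$.

Now let the $B$–machine $N$ learn $U$, where $K\not\le_TB$. By Lemma 1 (2) it suffices to prove the following.

*Claim.* For $L\in\mathcal L_0\cup\mathcal L_1$, the machine $N$ has a stabilizing sequence on $\theta(i,L,\kappa)$ iff $L\in\mathcal L_i$.

If $L\in\mathcal L_i$, then $N$ learns this function, so there is such a sequence. Suppose that $L\in\mathcal L_{1-i}$ and $\sigma$ is stabilizing. Let $p=N(\sigma)$, and choose a finite $\delta\subseteq\kappa$ such that $\sigma$ has content in $\theta(i,L,\delta)$.

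For every finite $\delta'$ with $\delta\subseteq\delta'\subseteq\kappa$, the sequence $\sigma$ extends to a text for $\theta(i,L,\delta')\in U$, on which $N$ converges to $p$. Hence $\kappa'(x)=\varphi_p(2x+2)$ extends $\kappa$. Let
$$D=\{x\mid N(\sigma\rho)\ne p\text{ for some }\rho\text{ with content in }\theta(i,L,\delta)\cup\{(2x+2,0)\}\}.$$
Since $L$ is r.e., $D$ is r.e. in $B$. If $\kappa(x)=0$, then $x\notin D$, because $\sigma$ is stabilizing. If $\kappa'(x)$ is undefined, then $\theta(i,L,\delta)\cup\{(2x+2,0)\}$ is a member of $U$ that $\varphi_p$ does not extend, and so $x\in D$.

By the recursion theorem we can compute from $z$ a program $x_z$ that waits until $\kappa'(x_z)$ converges or $z$ enters $K$. It returns $\kappa'(x_z)+1$ if the former is seen first, and $0$ if the latter is. The first outcome is impossible, since $\kappa'$ extends $\kappa$. Thus $z\in K$ implies $\kappa(x_z)=0$, and $z\notin K$ implies that $\kappa'(x_z)$ is undefined. Therefore $z\notin K$ iff $x_z\in D$. This gives $K\le_TB$, a contradiction. ☒

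We have arrived at the main result.

**Theorem 7.** *For every set $\mathcal O$ of oracles the following are equivalent.*

(1) *$\mathcal O=\{B\mid U\in EXT[B]\}$ for some $U\subseteq\mathcal P$.*

(2) *$K\in\mathcal O$, and $\mathcal O$ is the set of oracles that classify some pair of disjoint classes of r.e. languages from texts.*

(3) *$K\in\mathcal O$, and $\mathcal O$ is the set of oracles that multi–classify some tuple of classes of r.e. languages from texts.*

*Proof.* By (E3), (2) and (3) are equivalent. Theorem 5 and $\mathcal P\in EXT[K]$ show that (1) implies (2). Under (2), $\mathcal O$ contains all $B\ge_TK$, so Theorem 6 yields (1). ☒

By (E1), Theorem 6 covers the classification of recursive functions, but the class it produces consists of partial functions. Obtaining total functions is harder. The data that defeat a learner must then be recursive, although the learner is not.

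An oracle is *DNR* iff it computes a total $d$ with $d(x)\ne\varphi_x(x)$ for all $x$. We use the following result of Rupprecht (2010) and Kjos-Hanssen, Merkle and Stephan (2011) (cf. Brendle et al. (2015)). If $\mathcal R_{0,1}$ is covered by a sequence of nowhere dense subsets of $\{0,1\}^{\mathbb N}$ that are uniformly $\Pi^0_1$ in $B$, then $B$ is high or DNR.

**Theorem 8.** *Let $S_0,S_1\subseteq\mathcal R$ be disjoint. Consider the statement*
$$U\in EX[B]\iff B\text{ is high or }(S_0,S_1)\in CL[B].\tag{$*$}$$

(1) *Some $U\subseteq\mathcal R$ satisfies $(*)$ for all $B$ that are r.e. or not DNR.*

(2) *If $S_1\subseteq C$ for some $C\in NUM$, then some $U\subseteq\mathcal R$ satisfies $(*)$ for all $B$.*

*Proof.* For high $B$ both sides of $(*)$ hold. So let $B$ not be high.

(1) By Arslanov's completeness criterion, r.e. DNR oracles compute $K$. Hence we may assume that $B$ is not DNR. Let $U$ consist of all $u=[\langle i,e\rangle,f,g]$ with $i\in\{0,1\}$ and $g\in\mathcal R_{0,1}$ such that

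- $f\in S_i$ and $\varphi_e=u$, or
- $f\in S_{1-i}$ and $g$ has a last 1, at an argument $\ge\mu(f)$.

A classifier tells in the limit which case applies. In the first case output $e$. In the second, use the last 1 and Lemma 2 for $f$, and a finite table for $g$.

Conversely, let the $B$–machine $N$ learn $U$. Let $V(f,i)$ say that there are $e$ and a binary $\sigma$ such that $N([\langle i,e\rangle,f,\tau])$ is the same for all binary $\tau$ extending $\sigma$. This relation is $\Sigma_2[B]$. It fails for $f\in S_{1-i}$, since every $\sigma$ then leads to two different members of $U$.

Suppose it fails for some $f\in S_i$. For $e,n\in\mathbb N$, consider the set of $g\in\{0,1\}^{\mathbb N}$ such that $N$ makes no mind change on $[\langle i,e\rangle,f,g]$ after step $n$. These sets are nowhere dense and uniformly $\Pi^0_1$ in $B$. By the recursion theorem they cover $\mathcal R_{0,1}$, a contradiction. Now apply Lemma 1.

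(2) For disjoint $P\subseteq\mathcal R$ and $Q\subseteq C$ let
$$U(P,Q)=\{[e,f,g]\mid f\in P,\ \varphi_e=[e,f,g]\}\cup\{[e,f,g]\mid f\in Q,\ g\text{ has finite support}\},$$
where $e\in\mathbb N$ and $g\in\mathcal R$. The second set is contained in a class from $NUM$. So a classifier for $(P,Q)$ yields a learner, which either outputs $e$ or identifies by enumeration.

*Claim.* If $U(P,Q)\in EX[B]$, then some $\Sigma_2[B]$ set $V$ contains $P$ and is disjoint from $Q$.

We adapt the diagonalization of Adleman and Blum (1991). Let $N$ be the learner, and let $\sigma$ have length $n+1$. Say that $(e,\sigma)$ is *answered for $f$ by time $t$* if there is an $m$ with $n<m\le t$ such that the program $N([e,f,\sigma0^\infty][m])$, on input $n$, returns $\langle e,f(n),\sigma(n)\rangle$ within $t$ steps.

Let $V$ be the set of $f$ for which some pair is never answered. It is $\Sigma_2[B]$. It is disjoint from $Q$, because for $f\in Q$ the machine $N$ learns every $[e,f,\sigma0^\infty]$.

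Suppose $f\in P\setminus V$. Let $G(n)$ be the least time by which all $(e,\sigma)$ with $e\le n$ and $\sigma\in\{0,\ldots,n+1\}^{n+1}$ are answered. This function is $B$–recursive. Choose $(n_i)$ by Lemma 3. Let $g(n_i)$ be the least $v\le n_i+1$ such that no program $p\le n_i$, on input $n_i$, returns within $n_{i+1}$ steps a triple with last component $v$. Let $g$ be 0 elsewhere.

Then $g$ is recursive, and the recursion theorem gives an $e$ with $\varphi_e=[e,f,g]$. On this function $N$ converges to some $p$. Take $i$ such that $G(n_i)\le n_{i+1}$ and $n_i$ exceeds $e$, $p$ and the point of convergence. Let $\sigma=g[n_i+1]$. Since $\sigma0^\infty$ agrees with $g$ below $n_{i+1}$, the program answering $(e,\sigma)$ by time $G(n_i)$ is $p$. This contradicts the choice of $g(n_i)$ and proves the claim.

Let $U$ consist of the functions $0u$ with $u\in U(S_0,S_1)$ and $1u$ with $u\in U(S_1,S_0\cap C)$. A classifier for $(S_0,S_1)$ yields a learner for $U$. If $U\in EX[B]$, the claim provides $\Sigma_2[B]$ sets $V_0\supseteq S_0$ disjoint from $S_1$, and $V_1\supseteq S_1$ disjoint from $S_0\cap C$. Membership in $C$ is $\Sigma_2[\emptyset]$. So Lemma 1, applied to $V_0$ and $V_1\cap C$, gives a classifier. ☒

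## 5. Learning Power versus Classification Power

We now compare oracles. The following notion relativizes Shore's $\Sigma_1$–correct approximations (cf. Haught (1986)). The approximation may use an oracle, but the sets that test it may not.

**Definition 3.** *A sequence $(\alpha_s)$ of binary strings is a $\Sigma_1$–correct approximation to $A$ iff*

(1) *every initial segment of $A$ is an initial segment of almost all $\alpha_s$,*

(2) *if an r.e. set $W$ contains no initial segment of $A$, then $\alpha_s\in W$ for only finitely many $s$.*

If $B$ is high, then $EX[A]\subseteq EX[B]$ for all $A$. The next theorem covers all remaining cases.

**Theorem 9.** *Let $A$ be any oracle, and let $B$ not be high. The following are equivalent.*

(1) $EX[A]\subseteq EX[B]$.

(2) $CL[A]\subseteq CL[B]$.

(3) *$A$ has a $B$–recursive $\Sigma_1$–correct approximation.*

*Proof.* Assume (3), and let $M^A$ be an $A$–machine. Regard $M^\alpha(\sigma)$ as defined if the computation halts within $|\alpha|$ steps and asks only questions below $|\alpha|$. Let $V(f,j)$ say that there is an $n$ such that $M^{\alpha_s}(f[m])$ is undefined or equal to $j$ for all $s,m\ge n$. This relation is $\Sigma_2[B]$. It implies that $M^A$ converges on $f$ to $j$.

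Conversely, let $f$ be recursive and $M^A(f[m])=j$ for all $m\ge n$. The strings $\alpha$ for which some $M^\alpha(f[m])$ with $m\ge n$ is defined and differs from $j$ form an r.e. set containing no initial segment of $A$. Hence $V(f,j)$. By Lemma 1, some $B$–machine has the same limit as $M^A$ on every recursive function on which $M^A$ converges. This proves (1) and (2).

Now assume (1) or (2). Let $D_0=\emptyset,D_1,\ldots$ be a canonical one-to-one list of the finite sets of binary strings. Say that $f$ *hits* $A$ if some $D_{f(x)}$ contains an initial segment of $A$. Let $S_0$ consist of the recursive functions that do not hit $A$, and $S_1$ of the functions of finite support that do.

Clearly, $(S_0,S_1)\in CL[A]$. Hence some $B$–machine $N$ classifies this pair. Under (2) this is immediate. Under (1) it follows by applying Theorem 8 (2) to $A$ and to $B$.

If $D_y=\{\alpha\}$, then the limit of $N$ on $y0^\infty$ tells whether $\alpha$ is an initial segment of $A$. So $A\le_TB'$, and there are uniformly $B$–recursive sets $A_t$ converging pointwise to $A$.

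For $\alpha\in\{0,1\}^n$, consider the finitely many sequences $\sigma$ of length $n+1$ whose entries code sets of strings of length at most $n$ and which satisfy $\alpha\in D_{\sigma(n)}$. Call $\alpha$ *confirmed by time $t$* if for each such $\sigma$ there is an $m$ with $n<m\le t$ and $N((\sigma0^\infty)[m])=1$. The string $A[n]$ is eventually confirmed. Thus
$$G(n)=\min\{t>n\mid A_t[n]\text{ is confirmed by time }t\}\quad\text{and}\quad\gamma_n=A_{G(n)}[n]$$
are total and $B$–recursive.

Choose $(n_i)$ by Lemma 3 and let $I=\{i\mid G(n_i)\le n_{i+1}\}$. This set is infinite and $B$–recursive. We show that $(\gamma_{n_i})_{i\in I}$ is $\Sigma_1$–correct. Condition (1) of Definition 3 holds since $G(n)>n$.

Suppose an r.e. set $W$ contains no initial segment of $A$, but contains $\gamma_{n_i}$ for infinitely many $i\in I$. Let $W^t$ be the part of $W$ enumerated in $t$ steps. Let $J(m)$ be the least $t$ such that $\gamma_{n_i}\in W^t$ for some $i\in I$ with $m\le i\le t$. The function $J$ is $B$–recursive. As $B$ is not high, some nondecreasing recursive $h$ satisfies $J(m)\le h(m)$ infinitely often. Consequently,
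$$\gamma_{n_i}\in W^{h(i)}\quad\text{for infinitely many }i\in I.\tag{$**$}$$

Let $f(n_i)$ be the code of $W^{h(i)}\cap\{0,1\}^{n_i}$, and let $f$ be 0 elsewhere. Then $f\in S_0$. For $i$ as in $(**)$, the sequence $\sigma=f[n_i+1]$ is among those tested in confirming $\gamma_{n_i}$. Moreover, $\sigma0^\infty$ agrees with $f$ below $n_{i+1}$. Hence $N(f[m])=1$ for some $m>n_i$. So $N$ does not converge to 0 on $f$, a contradiction. ☒

Two known cases illustrate the criterion. If $A$ is 1–generic, then every approximation to $A$ is $\Sigma_1$–correct, so (3) says $A\le_TB'$. In particular, 1–generic sets below $K$ do not help (cf. Slaman and Solovay (1991)).

If $A$ is r.e., let $W$ consist of the strings having a 0 at some element of $A$. Then (3) makes the complement of $A$ r.e. in $B$, so it says $A\le_TB$. This recovers the result of Kummer and Stephan (1996) for r.e. oracles. (The abstract of Cholak et al. (1992) announces incomparable "low2 r.e." sets of equal learning power. By the above, such sets cannot be both r.e. and low$_2$.)

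## 6. Overlapping Sets versus Disjoint Sets

When the sets overlap, a classifier may choose among several correct answers. We show that this freedom creates new degrees of unsolvability. Throughout this section, all problems concern total functions.

**Definition 4.** *A pattern is a nonempty family $\mathcal H$ of nonempty subsets of $\{0,\ldots,k-1\}$, called cells. A $k$–tuple has pattern $\mathcal H$ iff $T(f)\in\mathcal H$ for all $f$ in its union.*

*The pattern is simple iff every cell $H$ has an element that lies in all cells meeting $H$. Its Helly number is the least $h\ge2$ such that a nonempty family of cells has a common element whenever any $h$ of its members, not necessarily distinct, have one.*

Both of our lower bounds use one construction. It combines jump inversion with forcing by closed sets (cf. Jockusch and Soare (1972)). Fix a finite alphabet $Z$, and consider oracles that code infinite sequences of strings over $Z$.

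A *condition* is a pair $p=(\beta,\eta)$, where $\beta$ is a finite sequence of strings and $\eta$ is a string. We say that $\beta'$ *continues* $p$ if it consists of $\beta$ followed by zero or more strings extending $\eta$. We write $(\beta',\eta')\le p$ if $\beta'$ continues $p$ and $\eta'$ extends $\eta$. Let $[p]$ be the set of $Y\in Z^{\mathbb N}$ extending $\eta$.

For an oracle program $M$, regard $M^{\beta}(\sigma)$ as defined if the computation halts and consults only entries of $\beta$. The condition $p$ *locks* $(M,f,j)$ if there is an $n$ such that $M^{\beta'}(f[m])$ is undefined or equal to $j$ whenever $m\ge n$ and $\beta'$ continues $p$. This relation is $\Sigma_2[\emptyset]$.

**Lemma 10.** *Let $\mathfrak F$ be a nonempty family of nonempty closed subsets of $Z^{\mathbb N}$, closed under nonempty intersections with the sets $[p]$. Suppose $(P_0,\ldots,P_{r-1})\in CL[B]$ whenever $B'$ computes a member of $\bigcup\mathfrak F$. Then there are $M$, $p$ and $\mathcal D\in\mathfrak F$ with $\mathcal D\subseteq[p]$ such that the following hold for all $f\in\bigcup_jP_j$ and $q\le p$.*

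(1) *If $[q]$ meets $\mathcal D$ and $q$ locks $(M,f,j)$ with $j<r$, then $f\in P_j$.*

(2) *If $\mathcal D'\in\mathfrak F$ and $\mathcal D'\subseteq\mathcal D\cap[q]$, then there are $q'\le q$ and $j<r$ such that $[q']$ meets $\mathcal D'$ and $q'$ locks $(M,f,j)$.*

*Proof.* Suppose not. We build decreasing conditions $p$ and decreasing sets $\mathcal D\in\mathfrak F$ with $\mathcal D\subseteq[p]$, starting from the empty condition. At stage $s$, let $M$ be the $s$th program. Then (1) or (2) fails for some $f$ and $q$.

*Case 1.* Assertion (1) fails. Pass to $q$ and $\mathcal D\cap[q]$.

*Case 2.* Assertion (2) fails for $\mathcal D'$. Pass to $q$ and $\mathcal D'$, and declare $(M,f)$ *active*.

Next, treat each active pair $(\hat M,\hat f)$ and each $j<r$. The current condition does not lock $(\hat M,\hat f,j)$. So we can continue $\beta$ until $\hat M^\beta(\hat f[m])$ is defined and differs from $j$ for some $m\ge s$. Finally, lengthen $\eta$ along a member of $\mathcal D$, restrict $\mathcal D$ accordingly, and append $\eta$ to $\beta$.

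The resulting sequence $B$ converges to the union $Y$ of the strings $\eta$. Hence $Y\le_TB'$. Since the first set $\mathcal D$ is closed, it contains $Y$. But no total $M^B$ classifies the tuple. In Case 1 it converges on $f$ to a wrong answer, and in Case 2 it converges to no $j<r$. This is a contradiction. ☒

We first determine when overlaps can be eliminated.

**Theorem 11.** *Let $\mathcal H$ be a pattern.*

(1) *If $\mathcal H$ is simple, then every tuple with pattern $\mathcal H$ is equivalent to a pair of disjoint sets.*

(2) *Otherwise, some tuple with pattern $\mathcal H$ belongs to $CL[K]$ and is equivalent to no multi–classification problem and to no learning problem.*

*Proof.* (1) If $H$ and $H''$ both meet $H'$, then the distinguished element of $H'$ lies in all three. So meeting is an equivalence relation on cells. The cells in one equivalence class have a common element, and cells in different classes are disjoint. Hence classifying $f$ amounts to finding the equivalence class of $T(f)$. Now use (E3).

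(2) There is a cell $H$ such that, for each $i\in H$, some cell $H_i$ meets $H$ and omits $i$. Define
$$T_n=\begin{cases}H_i,&\text{if }\varphi^K_n(n)=i\in H,\\H,&\text{otherwise,}\end{cases}\qquad S_i=\{0^n1^\infty\mid i\in T_n\}.$$
By the limit lemma, $B$ classifies this tuple iff $B'$ computes a *selector*, i.e., a function $Y$ with $Y(n)\in T_n$ for all $n$. There is a selector recursive in $K'$. By diagonalization, there is none recursive in $K$. So the tuple is in $CL[K]\setminus CL[\emptyset]$.

By (E3) and Theorem 4, it remains to show the following. If a disjoint pair $(P_0,P_1)$ is classified by all oracles that classify our tuple, then it is in $CL[\emptyset]$.

The selectors in $H^{\mathbb N}$ form a nonempty class that is $\Pi^0_1$ in $K$. Apply Lemma 10 with $Z=H$ to the family of its nonempty subclasses that are $\Pi^0_1$ in $K$. Let $V(f,j)$ say that $\mathcal D$ is covered by finitely many sets $[q]$, where $q\le p$ locks $(M,f,j)$. By compactness, being a finite cover of $\mathcal D$ is r.e. in $K$. Hence $V$ is $\Sigma_2[\emptyset]$.

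Let $f\in P_i$. Remove from $\mathcal D$ all $[q]$ such that $q\le p$ locks $(M,f,0)$ or $(M,f,1)$. Since $f$ is recursive, the remainder is $\Pi^0_1$ in $K$. By Lemma 10 (2) it is empty. By Lemma 10 (1), every removed $[q]$ that meets $\mathcal D$ comes from a lock for $i$. So compactness gives $V(f,i)$. As $\mathcal D\ne\emptyset$, the same assertion excludes $V(f,1-i)$. Lemma 1 completes the proof. ☒

Finally, we determine how many classes a pattern needs.

**Theorem 12.** *Let $\mathcal H$ have Helly number $h$, and let $r\ge2$. Every tuple with pattern $\mathcal H$ is equivalent to some $r$–tuple if and only if $r\ge h$.*

*Proof.* Sufficiency. Let $t=(H_0,\ldots,H_{r-1})$ range over the $r$–tuples of cells with empty intersection. In the new problem, the machine receives $t$ and $f$, and has to name a $j$ with $T(f)\ne H_j$. From $i\in T(f)$ we obtain such a $j$ by choosing $H_j$ to omit $i$.

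Conversely, solve the new problem for all $t$ and discard the cells named. The remaining cells include $T(f)$, and any $r$ of them have a common element. Since $r\ge h$, all of them have one, and it lies in $T(f)$.

Necessity. Let $r<h$. Then there is a minimal family $H_0,\ldots,H_m$ of cells with empty intersection such that $m\ge r$. Let $Z=\{0,\ldots,m\}$. For $F\in Z^{\mathbb N}$, to be chosen below, put
$$S_i=\{0^n1^\infty\mid i\in H_{F(n)}\},\qquad\mathcal C=\{Y\in Z^{\mathbb N}\mid Y(n)\ne F(n)\text{ for all }n\}.$$
Every number is omitted by some $H_j$. By minimality, for every $j$ some number lies in all $H_l$ with $l\ne j$. Hence $B$ classifies this tuple iff $B'$ computes a member of $\mathcal C$.

Say that $(\beta,\eta)$ *avoids* a finite or infinite sequence $\tau$ over $Z$ if $\eta(n)\ne\tau(n)$ wherever both are defined. Say that $\tau$ *blocks* a set of conditions if no member of the set avoids $\tau$. Given $M$, $p$ and $f\in\mathcal R$, let $C_j$, for $j<r$, be the set of $q\le p$ locking $(M,f,j)$. Let $C_r$ be the set of $q\le p$ for which no $q'\le q$ belongs to $C_0\cup\cdots\cup C_{r-1}$.

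*Claim.* There is a $c=c(M,p,f)<r$ such that no string avoided by $p$ blocks both $C_c$ and $C_r$.

Otherwise, for each $j<r$ choose a string $\tau_j$, avoided by $p$, that blocks $C_j$ and $C_r$. Since $|Z|>r$, we can lengthen the second component of $p$ beyond all $\tau_j$ while avoiding all of them. Call the resulting condition $q$. Every $q'\le q$ avoids all $\tau_j$, and so belongs to no $C_j$ with $j<r$. Thus $q\in C_r$. But $q$ avoids $\tau_0$, a contradiction. This proves the claim.

The function $c$ does not depend on $F$. Let $X\ge_TK$ be an oracle coding the values $c(M,p,\varphi_e)$ for all $M$, $p$ and total $\varphi_e$. Choose $F$ such that

(a) every $X'$–recursive member of $Z^{\mathbb N}$ agrees with $F$ somewhere,

(b) for all $M$, $p$, $f$ and $j\le r$, either a member of $C_j$ avoids $F$, or an initial segment of $F$ blocks $C_j$.

These are countably many requirements, and each can be met by extending any given string $\tau$. For (b), if $\tau$ does not block $C_j$, take $(\beta,\eta)\in C_j$ avoiding $\tau$, and extend $\tau$ to length at least $|\eta|$ so that it is still avoided.

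By (a), $X$ does not classify our tuple. Suppose the tuple is equivalent to $(P_0,\ldots,P_{r-1})$. Apply Lemma 10 to the family of nonempty sets $\mathcal C\cap[q]$. After lengthening the second component of $p$, we may assume $\mathcal D=\mathcal C\cap[p]$. Then $p$ avoids $F$, and for $q\le p$ the set $[q]$ meets $\mathcal D$ iff $q$ avoids $F$.

Let $f\in\bigcup_jP_j$ and $c=c(M,p,f)$. By Lemma 10 (2), no member of $C_r$ avoids $F$. So all long initial segments of $F$ block $C_r$. By the claim, no initial segment of $F$ blocks $C_c$. Hence, by (b), some member of $C_c$ avoids $F$, and Lemma 10 (1) gives $f\in P_c$.

With oracle $X$ we can learn a program for $f$ and look up $c(M,p,f)$. So $X$ classifies $(P_0,\ldots,P_{r-1})$, a contradiction. ☒

The $k$–element subsets of a $(k+1)$–element set have Helly number $k+1$. Thus we obtain the announced hierarchy.

**Corollary 13.** *For every $k\ge2$, some $(k+1)$–tuple of sets of predicates is equivalent, as a classification problem, to no $k$–tuple.*

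## 7. Conclusions and Open Problems

Measured by the oracles that solve them, function learning problems are classification problems with two disjoint classes. In the setting of partial functions and positive data, every multi–classification problem solvable with oracle $K$ is in turn a learning problem. Classification goes beyond learning when it permits a choice among correct answers, and the Helly number measures how far. Several questions remain.

First, we have not decided whether Theorem 8 holds for all pairs and all oracles at once. For the class constructed in Part (1), a failure can only occur at an oracle that is DNR but not high.

Second, Theorems 11 and 12 compare a pattern with disjoint pairs and with arbitrary $r$–tuples. It would be desirable to decide, for any two patterns, whether every problem with the first is equivalent to a problem with the second.

Finally, our translation of learning into classification rests on Lemma 2, which fails for the exact identification of languages from positive data. We ask whether every problem of that kind is equivalent to a classification problem with finitely many overlapping classes of r.e. languages.
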